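# A One-Pass Fully Polynomial Time Approximation Scheme for the 0-1 Multiple-choice Knapsack Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Bansal and Venkaiah showed that the 0-1 Multiple-Choice Knapsack Problem (0-1 MCKP), with $n$ items in $m$ classes, can be approximated within a factor $1+\epsilon$ in $\mathbf{O}(nm/\epsilon)$ time, for $0<\epsilon\le 1$ and with arithmetic at unit cost. We give a shorter, self-contained proof. Earlier proofs run a separate algorithm to estimate the optimum, and then solve a scaled instance. We show that Sahni's interval partitioning, applied once per class, makes both steps unnecessary. The algorithm is a single loop, and its guarantee follows from one induction.

**Keywords:** FPTAS, Multiple-choice Knapsack, Interval Partitioning.

## 1 Introduction

An instance of the 0-1 Multiple-Choice Knapsack Problem (0-1 MCKP) consists of a capacity $c$ and disjoint nonempty classes $N_1,\dots,N_m$ of items. Item $j\in N_i$ has profit $p_{ij}$ and weight $w_{ij}$. The capacity, profits and weights are nonnegative integers. The task is to

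$$\text{maximize}\quad \sum_{i=1}^m\sum_{j\in N_i}p_{ij}x_{ij}$$

$$\text{subject to}\quad \sum_{i=1}^m\sum_{j\in N_i}w_{ij}x_{ij}\le c,\qquad \sum_{j\in N_i}x_{ij}\le 1\ \ (1\le i\le m),\qquad x_{ij}\in\{0,1\}.$$

We put $n_i=|N_i|$ and $n=\sum_i n_i$, so that $m\le n$.

Classes of size one give the 0-1 Knapsack problem, so the 0-1 MCKP is NP-hard. See [8, Chapter 11] for a survey. Approximation schemes go back to Chandra, Hirschberg and Wong [3]. Lawler [9] obtained the running time $\mathbf{O}(n\log n+nm/\epsilon)$, and Bansal and Venkaiah [1] removed the first term. Schemes that are nearly linear in $n$, with a higher power of $1/\epsilon$, are given in [12] and, for a minimization variant, in [2]. Exact algorithms for small weight ranges appear in [11, 14].

The proofs of the $\mathbf{O}(nm/\epsilon)$ bound known to us have three parts. They estimate the optimum within a constant factor, round the profits to a unit fixed by that estimate, and solve the rounded instance exactly. The first part is the hardest. In [1] it rests on the structure of optimal solutions to the linear relaxation, and on the linear-time algorithm of Dyer [4] and Zemel [15], which in turn needs linear-time median finding. One can instead use the approximate binary search of Gens and Levner [5], or its refinement [6], but this is again a second algorithm with its own analysis. Simply using the largest profit of an item that fits as the estimate gives $\mathbf{O}(nm^2/\epsilon)$. This raises the question of whether an estimate is needed at all.

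It is not. After each class, the dynamic program already holds feasible solutions, and the best of them supplies a suitable unit for that class. The resulting proof uses no linear programming, median finding, sorting or search, and it relies on no outside result.

The technique is due to Sahni [13] (see also [7]), who called it *interval partitioning*. Both keeping one partial solution per profit interval and tying the interval length to the best profit at the current stage are his ideas. Used after every item, the technique gives $\mathbf{O}(n^2/\epsilon)$ time for 0-1 Knapsack. Our contribution is the observation that using it once per class, with the intervals held in an array, proves the theorem of [1] outright. We are not aware of an earlier account of this proof.

Section 1.1 fixes terminology and Section 2 develops the algorithm. Section 3 states it in full and proves the theorem, and Section 4 concludes.

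### 1.1 Terminology and Model of Computation

For a set $S$ of items, $p(S)$ and $w(S)$ denote its total profit and total weight. We call $S$ *feasible* if $w(S)\le c$ and $S$ has at most one item from each class. Let $P^*$ be the largest profit of a feasible set.

A *fully polynomial time approximation scheme* (FPTAS) takes an instance and a rational $\epsilon>0$, and returns a feasible set of profit at least $(1-\epsilon)P^*$ in time polynomial in the input size and $1/\epsilon$. As in [1], arithmetic operations (including rounding a quotient down), comparisons and array accesses have unit cost.

## 2 A One-Pass FPTAS for the 0-1 MCKP

The algorithm builds lists $L_0,\dots,L_m$ of feasible sets, starting from $L_0=\{\emptyset\}$. The sets in $L_i$ use only the first $i$ classes. Round $i$ extends the list $L_{i-1}$, in the manner of Nemhauser and Ullmann [10], and then thins the result.

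### 2.1 Extending the List

The *candidates* of round $i$ are the feasible sets obtained by adding at most one item of $N_i$ to a listed set:

$$C_i=\{\,S\cup Y \;:\; S\in L_{i-1},\ \ Y\subseteq N_i,\ \ |Y|\le 1,\ \ w(S\cup Y)\le c\,\}.$$

Since $L_{i-1}\subseteq C_i$, there is at least one candidate.

### 2.2 Thinning the List

Let $B_i$ be a most profitable candidate, and put

$$K_i=\left\lfloor \frac{\epsilon\,p(B_i)}{m}\right\rfloor+1 .$$

Place each candidate $T$ in the *cell* numbered $\lfloor p(T)/K_i\rfloor$. Form $L_i$ by keeping one lightest candidate from each nonempty cell.

A cell covers $K_i$ consecutive integer profits, so

$$|p(S)-p(T)|\le K_i-1\le \frac{\epsilon\,p(B_i)}{m}\qquad\text{whenever $S$ and $T$ share a cell.}\tag{1}$$

Also $K_i>\epsilon\,p(B_i)/m$, so every cell number is at most $p(B_i)/K_i<m/\epsilon$. Hence

$$\text{all cell numbers lie in }\{0,1,\dots,\lceil m/\epsilon\rceil-1\},\quad\text{and}\quad |L_i|\le\lceil m/\epsilon\rceil .\tag{2}$$

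### 2.3 Why No Estimate Is Needed

In [1], an upper bound on $P^*$ limits the size of the table and a lower bound limits the error, so the two bounds must be close. Here $p(B_i)$ plays both roles. It is an upper bound on the profits present in round $i$, and it is a lower bound on $P^*$ because $B_i$ is feasible. It need not be close to $P^*$. Since profits are never altered, $K_i$ can change freely from one round to the next.

## 3 Statement and Analysis of the Algorithm

The complete algorithm is as follows.

1. Set $L_0=\{\emptyset\}$.
2. For $i=1,\dots,m$:
   - (a) Form the candidates $C_i$, and find a most profitable candidate $B_i$.
   - (b) Set $K_i=\lfloor\epsilon\,p(B_i)/m\rfloor+1$. For each value taken by $\lfloor p(T)/K_i\rfloor$ on $C_i$, put one lightest candidate $T$ with that value into $L_i$.
3. Return a most profitable set $A$ among $B_1,\dots,B_m$.

As in the last step of [1], the output is at least as good as the sets that fixed the scale. This lets us measure the error against the output itself.

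**Lemma 3.0.1** *The set $A$ is feasible, and $P^*\le(1+\epsilon)\,p(A)$.*

**Proof:** Every candidate is feasible, so $A$ is feasible. Put $\delta=\epsilon\,p(A)/m$. Since $p(B_i)\le p(A)$, inequality (1) shows that in every round, profits within a cell differ by at most $\delta$.

Fix an optimal set $X$, and let $X_i=X\cap(N_1\cup\dots\cup N_i)$. We show by induction on $i$ that some $S_i\in L_i$ satisfies

$$w(S_i)\le w(X_i)\qquad\text{and}\qquad p(S_i)\ge p(X_i)-i\delta .$$

For $i=0$, take $S_0=\emptyset$. For $i\ge1$, let $T=S_{i-1}\cup(X\cap N_i)$. The induction hypothesis gives

$$w(T)\le w(X_i)\le c\qquad\text{and}\qquad p(T)\ge p(X_i)-(i-1)\delta .$$

In particular $T\in C_i$. Let $S_i$ be the set kept from the cell of $T$. Then $w(S_i)\le w(T)$ and $p(S_i)\ge p(T)-\delta$, which completes the induction.

Finally, $S_m\in C_m$, so

$$p(A)\ge p(B_m)\ge p(S_m)\ge P^*-m\delta=P^*-\epsilon\,p(A).\qquad\blacksquare$$

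### 3.1 Running Time of the Algorithm

Store each candidate $S\cup Y$ as a record holding its profit, its weight, the item in $Y$ (if any), and a pointer to the record of $S$. A record is created in constant time.

By (2), round $i$ examines at most $(n_i+1)\lceil m/\epsilon\rceil$ pairs $(S,Y)$. One scan of the candidates finds $B_i$. A second scan fills an array of $\lceil m/\epsilon\rceil$ cells, each holding the lightest candidate seen so far with that cell number. Round $i$ therefore takes $\mathbf{O}(n_i\lceil m/\epsilon\rceil)$ time. Choosing $A$ and listing its items along the pointers takes $\mathbf{O}(m)$ time. The total is

$$\mathbf{O}\big(n\lceil m/\epsilon\rceil\big)=\mathbf{O}(n+nm/\epsilon).$$

**Theorem 3.1.1** *For every instance of the 0-1 MCKP and every rational $\epsilon>0$, the algorithm returns a feasible set $A$ with*

$$p(A)\ \ge\ \frac{P^*}{1+\epsilon}\ \ge\ (1-\epsilon)P^*$$

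*in $\mathbf{O}(n+nm/\epsilon)$ time, which is $\mathbf{O}(nm/\epsilon)$ for $\epsilon\le1$. In particular, it is an FPTAS.*

**Proof:** The guarantee follows from Lemma 3.0.1 and $(1-\epsilon)(1+\epsilon)\le1$. The running time was established above. Every number computed has length polynomial in the input size, so the number of bit operations is also polynomial in the input size and $1/\epsilon$. $\blacksquare$

## 4 Conclusion

We have reproved the theorem of Bansal and Venkaiah, with the same approximation ratio and running time, and with the solution itself as output. Letting each round set its own scale removes the preliminary estimate of the optimum. The correctness of the dynamic program and the bound on the rounding error then come from a single induction.
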